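\documentclass{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{A nearly uniformly most powerful procedure\\ for comparing many functional means}
\author{Claude}
\date{Autonomous unpublished manuscript}

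\begin{document}
\maketitle

\begin{abstract}
Simultaneous tests for many functional means differ in the norm they apply to each curve, and none of the usual choices is best against all alternatives. We show that this choice can be avoided. For every dependence structure between $K$ functional components there is one procedure with family-wise error rate control that matches the power guarantees of every competitor, in all directions of the function space at once. The loss, measured in $L^2$ and averaged over components, is $O(n^{-1/2})$ with a constant free of $K$, although the detection thresholds themselves can be of order $(\log K/n)^{1/2}$. Competitors are arbitrary, provided they also avoid rejecting means of order $n^{-1/2}$. We determine how far this proviso can be relaxed and show that it cannot be dropped. For homogeneous components, the detection boundary is the expected convex hull of the noise curves. The procedure can be calibrated by a multiplier bootstrap. The proof combines chaining with a dimension-free stability bound for optimal transport.
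\end{abstract}

\section{Introduction}

Many studies in imaging, climate research and finance record one curve in each of $K$ channels on each of $n$ units. The aim is to find the channels in which the mean curve differs between two conditions. \citet{DKV} declare a channel significant when the $L^2$ norm of its average difference exceeds a bootstrap quantile of the largest such norm. They prove that this max-$L^2$ test controls the family-wise error rate (FWER) under arbitrary dependence between channels, and they bound its power from below.

Other norms can be calibrated in the same way. \citet{XY} use the supremum norm and \citet{Xue} uses projections on a fixed basis. In the experiments of \citet{DKV} the $L^2$ norm usually does best, but the supremum norm wins for weak signals and the projections win in some brain regions. Later work has extended the calibration to time series \citep{BD} and sharpened the Gaussian approximation of maxima \citep{CCKK}. It does not tell us which statistic to use, or which signals can be detected at all.

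For a single curve, no test has good local power in all directions \citep{Janssen}. For many scalar hypotheses, optimality is known in restricted settings. \citet{LRS} treat monotone procedures for exchangeable statistics. \citet{MMB} compare the Westfall--Young method with the best common threshold, once the statistics have been chosen and under block dependence. \citet{FLR} and \citet{GS} study separation rates and support recovery boundaries, which describe a signal by one number. \citet{DH} compute optimal procedures for a specified alternative. We know of no result that gives the detection boundary for dependent curves direction by direction.

The main contribution of this article is to find that boundary and to attain it with a single procedure. We replace the norm of the normalized sample mean $Y_k$ in channel $k$ by
\[
\sup_{\|v\|\le1}\{\ip{v}{Y_k}-q_k(v)\},
\]
where the thresholds $q_k(v)$ depend on the direction $v$ and solve a convex program. Every mean that this procedure can miss lies close to a mean that any given competitor can miss. The distance, averaged over channels, is $O(n^{-1/2})$ for all $K$ and all dependence structures. The competitor may know the covariance, pool information across channels and be tailored to particular alternatives. It must keep its level when the null means are allowed to have norm of order $n^{-1/2}$. Against competitors that protect only exact zeros, we prove first-order optimality under a structural condition on the covariance, and we show that some condition is needed.

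The difficulty is that there are infinitely many directions, and a competitor may choose a different one in each channel. Combining tests by a union bound incurs a loss that grows with $K$. We remove this loss by viewing the best thresholds as the solution of a transport problem and by chaining a stability bound for its value. A Gaussian minimax inequality then shows that linear statistics suffice.

Section~\ref{sec:method} formulates the problem and defines the procedure. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:examples} computes the boundary in examples. All proofs are in the supplement.

\section{Motivation and methodology}\label{sec:method}

\subsection{Motivation}

Let $H$ be a separable Hilbert space with closed unit ball $\BB$, such as $L^2[0,1]$ or its discretization on a grid. The paired differences $Z_1,\dots,Z_n$ are i.i.d.\ in $H^K$ with mean $\mu$. Put $\theta=\sqrt n\mu$, and let $G=(G_1,\dots,G_K)$ be centered Gaussian with the covariance of $Z_1$. Two scales matter:
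\[
\sigma^2:=\max_k\E\|G_k\|^2>0,\qquad W:=\E\max_k\|G_k\|.
\]
The first is the noise level of one channel. The second is the critical value of the max-$L^2$ test, up to $O(\sigma)$, and can be as large as $\sigma\sqrt{2\log K}$ to first order.

For Gaussian data with known covariance, a sufficient statistic is
\begin{equation}\label{eq:model}
Y=\sqrt n\,\bar Z=\theta+G,\qquad \theta\in H^K .
\end{equation}
Competitors are evaluated in this model. A \emph{procedure} is a measurable, possibly randomized map $Y\mapsto R(Y)\subset\{1,\dots,K\}$ that lists the rejected channels. It has \emph{level $\gamma$ at tolerance $\Delta\ge0$} if
\[
\Pr_\theta\big(\exists k\in R:\ \|\theta_k\|\le\Delta\big)\le\gamma\qquad\text{for all }\theta\in H^K.
\]
For $\Delta=0$ this is strong FWER control. Positive $\Delta$ corresponds to relevant hypotheses \citep{DKA} with margin $\Delta/\sqrt n$.

Fix a type II error $\beta\in(0,1-\gamma)$. The \emph{blind set} of $R$ in channel $k$ is
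\[
B_k(R):=\{x\in H:\ \Pr_\theta(k\notin R)>\beta\text{ for some $\theta$ with }\theta_k=x\}.
\]
It contains $0$ whenever $R$ has level $\gamma$. Outside this set, power $1-\beta$ is guaranteed whatever the other means are. This is the type of guarantee given by Theorem~2 of \citet{DKV}. It assumes no sparsity, which is appropriate for their data, where 67 of 68 channels were rejected. The \emph{regret} of $R'$ against $R$ is
\[
\Reg(R',R):=\frac1K\sum_{k=1}^K\ \sup_{x\in B_k(R')}\dist\big(x,B_k(R)\big).
\]
If the $k$th summand is smaller than $\eps$, then $R'$ detects $x$ in channel $k$ whenever $R$ detects all signals within distance $\eps$ of $x$. We seek one $R'$ with small regret against every $R$.

\subsection{Proposed methodology}

Suppose first that a direction $v_k\in\BB$ is prescribed for each channel, and that $\ip{v_k}{Y_k}$ is compared with a threshold $a_k$. By Gaussian concentration, the smallest average threshold compatible with FWER control is, up to $O(\sigma)$,
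\begin{equation}\label{eq:w}
w(\bv):=\inf_{a\in\R^K}\Big[\E\max_k\{\ip{v_k}{G_k}-a_k\}+\frac1K\sum_k a_k\Big],\qquad \bv=(v_1,\dots,v_K).
\end{equation}
To test all directions at once, take bounded functions $q_k:\BB\to\R$ and set
\[
T_k(y):=\sup_{v\in\BB}\{\ip vy-q_k(v)\}.
\]
Let $c$ be the $(1-\gamma)$-quantile of $\max_kT_k(G_k)$. The proposed procedure is
\begin{equation}\label{eq:proc}
R_q(Y):=\{k:\ T_k(Y_k)>\Delta+c\}.
\end{equation}
The max-$L^2$ test is the case $q\equiv0$. We instead choose $q$ to minimize, up to an error $\sigma$, the convex functional
\begin{equation}\label{eq:excess}
\cE(q):=\E\max_kT_k(G_k)+\sup_{\bv\in\BB^K}\Big\{\frac1K\sum_kq_k(v_k)-w(\bv)\Big\}.
\end{equation}
Adding a common constant to all $q_k$ changes neither $R_q$ nor $\cE(q)$. When the first term is normalized to zero, $\cE(q)$ is the largest amount by which the thresholds exceed those of a test that was told the directions in advance.

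\paragraph{Discretization.} Let $\Pi_k$ be orthogonal projections of rank at most $r$. Let $\cV_k$ be a $(1/r)$-net of $\Pi_k\BB$ with at most $(1+2r)^r$ points, and let $[v]_k$ be a point of $\cV_k$ nearest to $\Pi_kv$. Write $\cE_\cV$ for \eqref{eq:excess} with the directions in channel $k$ restricted to $\cV_k$ in both terms. Thresholds on the nets are extended to $\BB$ by $q_k(v):=q_k([v]_k)$. The statistic $T_k$ remains a supremum over all of $\BB$, so no part of the curve is discarded.

\paragraph{Unknown covariance.} Put $L=n^{1/20}$, $m=\lceil n/L^3\rceil$ and $r=\lceil L\rceil$. Form the pilot differences $D_i=(Z_{2i-1}-Z_{2i})/\sqrt2$, $i\le m$, and the multiplier process $\hat G=m^{-1/2}\sum_ie_iD_i$, where the $e_i$ are independent standard normal. Let $\Pi_k$ project on the first $r$ eigenfunctions of the conditional covariance of $\hat G_k$, and put $\hat\sigma^2=\max_k\E_e\|\hat G_k\|^2$.

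Let $\hat q$ minimize $\cE_\cV$, computed with $\hat G$ in place of $G$, up to an error $\hat\sigma$. Normalize it so that the first term of this criterion is zero, and let $\hat T_k$ be the corresponding statistic. With $\hat Y$ equal to $\sqrt n$ times the mean of $Z_{2m+1},\dots,Z_n$, define
\begin{equation}\label{eq:hatR}
\hat R:=\Big\{k:\ \hat T_k(\hat Y_k)>\Delta+\hat\sigma\big(1+\sqrt{2\log(1/\gamma)}\big)\Big\}.
\end{equation}

\begin{remark}[Computation]
The program defining $\hat q$ is finite-dimensional and convex, but its second term is a maximum over exponentially many $\bv$. We do not claim an efficient algorithm for it. For homogeneous channels, Theorem~\ref{thm:hull} gives the thresholds in closed form.
\end{remark}

\section{Theoretical guarantees}\label{sec:theory}

\textit{Notation.} Let $\Gamma_k$ be the covariance operator of $G_k$, with eigenvalues $\lambda_{k1}\ge\lambda_{k2}\ge\cdots$. Put $u_s=\sqrt{2\log(1/s)}$. The constant $C$ depends only on $\alpha$ and $A$ below and may change between occurrences. Subscripts indicate further dependence.

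\begin{assumption}
There are $\alpha>1/2$ and $A\ge1$ such that, for all $k$,
\begin{itemize}
\item[(B1)] $\lambda_{kj}\le A^2\sigma^2j^{-2\alpha}$ for all $j\ge1$;
\item[(B2)] $(\E\|Z_{1k}-\mu_k\|^p)^{1/p}\le A\sigma p$ for all $p\ge1$.
\end{itemize}
\end{assumption}

Both conditions are marginal. For $H=L^2[0,1]$ they follow from (A2) and (A3) of \citet{DKV}. Condition (B2) is used only in Theorem~\ref{thm:boot}. A competitor enters our bounds through
\[
\gap(R):=\E\max_k\dist\big(G_k,B_k(R)\big),
\]
which measures how far the noise extends beyond its blind sets. Put $\eta=(1-\gamma-\beta)/10$ and $\Delta_0=\sigma(1+u_\eta)$.

\begin{theorem}[Optimality in all directions]\label{thm:main}
Suppose (B1) holds. The following statements hold for all $K\ge1$, all $\Delta\ge0$ and any dependence between channels.
\begin{itemize}
\item[(a)] There are thresholds $q$ with $\cE(q)\le C\sigma$.
\item[(b)] For any $q$, the procedure $R_q$ has level $\gamma$ at tolerance $\Delta$. For every $R$ of level $\gamma$ at tolerance zero,
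\[
\Reg(R_q,R)\le\gap(R)+\cE(q)+\Delta+\sigma(1+u_\gamma+u_\beta).
\]
\item[(c)] If $R$ has level $\gamma$ at tolerance $\Delta_0$, then $\gap(R)\le\sigma u_\eta$.
\end{itemize}
In particular, for $\Delta\le\Delta_0$ and $q$ as in (a),
\begin{equation}\label{eq:main}
\Reg(R_q,R)\le C_{\gamma,\beta}\,\sigma\qquad\text{for every $R$ of level $\gamma$ at tolerance $\Delta_0$.}
\end{equation}
\end{theorem}

On the scale of $\mu$, both the tolerance and the regret in \eqref{eq:main} are $O(n^{-1/2})$. Among procedures with tolerance $\Delta_0$, zero regret is impossible already for one scalar channel, since no test matches both one-sided tests.

The average over channels cannot be replaced by a maximum. By (c), every procedure with tolerance $\Delta_0$ is blind to a signal of norm at least $W-O(\sigma)$ in some channel, while a competitor that tests only this channel has a blind set of radius $O(\sigma)$ there. The same observation shows that the max-$L^2$ test is optimal in the worst channel and the worst direction. Section~\ref{sec:examples} shows how much it can lose in other directions.

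Call the channels \emph{homogeneous} if the law of $G$ is invariant under a transitive group of permutations of $\{1,\dots,K\}$. This covers exchangeable channels, stationary fields on a discrete torus, and balanced nested or crossed random effects. Define
\[
h(v):=\E\max_k\ip v{G_k},\qquad \cC:=\{x\in H:\ \ip vx\le h(v)\text{ for all }v\in H\}.
\]
The set $\cC$ is the expected convex hull of $G_1,\dots,G_K$: its support function is the expectation of the support function of that hull. For the thresholds $q_k=h$ we have $T_k(y)=\dist(y,\cC)$. We denote the resulting procedure by $R_h$.

\begin{theorem}[The detection boundary for homogeneous channels]\label{thm:hull}
Suppose (B1) holds and the channels are homogeneous. Then $\cE(h)\le C\sigma$, and the following statements hold.
\begin{itemize}
\item[(a)] For every $k$, each $x\in B_k(R_h)$ satisfies $\dist(x,\cC)\le\Delta+C_{\gamma,\beta}\sigma$.
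\item[(b)] Every $R$ of level $\gamma$ at tolerance zero satisfies
\[
\frac1K\sum_k\sup_{x\in\cC}\dist\big(x,B_k(R)\big)\le\gap(R)+C\sigma.
\]
At tolerance $\Delta_0$, the right-hand side is at most $C_{\gamma,\beta}\sigma$.
\end{itemize}
\end{theorem}

Thus the optimal test measures the distance of $Y_k$ from $\cC$, where the max-$L^2$ test measures its distance from the origin. It needs neither a basis nor a truncation level.

We next consider competitors with tolerance below $\Delta_0$. By Theorem~\ref{thm:main}(b), the procedure $R_q$ with $\Delta\le\Delta_0$ remains optimal to first order whenever $\gap(R)+\sigma=o(W)$.

\begin{theorem}[Small tolerances and exact null hypotheses]\label{thm:small}\
\begin{itemize}
\item[(a)] Suppose (B1) holds. Let $0<\Delta\le\sigma$ and $D=(\sigma/\Delta)^{2/(2\alpha-1)}$. If $\beta\le\exp(-C_\gamma D)$, then every $R$ of level $\gamma$ at tolerance $\Delta$ satisfies
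\[
\gap(R)\le C_\gamma(\sigma^2WD)^{1/3}.
\]
\item[(b)] Suppose $G=U+V$, where $U$ and $V$ are independent centered Gaussians and each $U_k$ lies in a subspace of dimension at most $r\ge1$. Suppose that, for some $\kappa\in(0,1]$,
\[
\Var\Big(\sum_k\ip{v_k}{U_k}\Big)\ge\kappa\sum_k\Var\ip{v_k}{U_k}\qquad\text{for all }\bv\in H^K.
\]
Put $\vartheta=\sigma^2r\{\kappa^{-1}+\log\log(16rK)\}/W^2$. Then every $R$ of level $\gamma$ at tolerance zero satisfies
\[
\gap(R)\le\E\max_k\|V_k\|+C_{\gamma,\beta}W\vartheta^{1/5}.
\]
\item[(c)] For each $\alpha>1/2$ there is a sequence of homogeneous models with $\lambda_{kj}=j^{-2\alpha}$ and $W\asymp\sqrt{\log K}\to\infty$ that has the following property. If $\Delta=o(W^{1-2\alpha})$ and $\log(1/\beta)=o(W^2)$, then some $R$ of level $\gamma$ at tolerance $\Delta$ has all its blind sets in a centered ball of radius $o(W)$. In particular $\gap(R)/W\to1$.
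\end{itemize}
\end{theorem}

For $\sigma\asymp1$, parts (a) and (c) identify $W^{1-2\alpha}$ as the critical tolerance. Above it, $\gap(R)=o(W)$ for every covariance and every procedure, at a suitable type II error $\exp\{-o(W^2)\}$. Below it, this fails at every such type II error. We do not know whether (a) holds for fixed $\beta$.

Part (b) covers exact null hypotheses and fixed $\beta$. Consider a partially separable model \citep{ZOP}, in which $G_k=\sum_jz_{kj}\psi_j$ for an orthonormal sequence $(\psi_j)$ and the vectors $(z_{kj})_{k\le K}$ are independent across $j$. Assume that their correlation matrices have eigenvalues bounded away from zero, that $\Var z_{kj}\le A^2\sigma^2j^{-2\alpha}$, and that $\min_k\Var z_{k1}\asymp\sigma^2$. Then $W\asymp\sigma\sqrt{\log K}$. If $U$ consists of the first $r=\lceil\sqrt{\log K}\rceil$ terms, then $\vartheta\to0$ and $\E\max_k\|V_k\|\le\sigma+A\sigma r^{-\alpha}\sqrt{2\log K}$. Hence $R_q$, with $\Delta=0$, has regret $o(W)$ against \emph{every} procedure with strong FWER control.

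Finally, neither Gaussian data nor a known covariance is needed to attain the bound.

\begin{theorem}[Bootstrap calibration]\label{thm:boot}
Suppose (B1) and (B2) hold and $\log K\le n^{1/20}$. There is a sequence $\epsilon_n\to0$, depending only on $\alpha,A,\gamma,\beta$, such that the following holds with probability at least $1-\epsilon_n$. Conditionally on the pilot differences, the procedure \eqref{eq:hatR} has level $\gamma+\epsilon_n$ at tolerance $\Delta$, and
\[
\Reg(\hat R,R)\le\gap(R)+\Delta+C_{\gamma,\beta}\sigma
\]
for every $R$ of level $\gamma$ at tolerance zero in model \eqref{eq:model}. The level and blind sets of $\hat R$ refer to the actual law of $Z_1-\mu$.
\end{theorem}

The proof of Theorem~\ref{thm:main} has three parts. For (c), we observe the sum of two independent copies of $G$. Either copy can be regarded as the signal, so the procedure must be blind to typical values of the noise. For (b), Lemma~\ref{lem:minimax} shows that points which linear functionals cannot separate from the noise are close to the noise itself. For (a), duality lets the directions $\bv$ be random and correlated with $G$, but not with the channel under test. We refine the directions one scale at a time. Lemma~\ref{lem:stable} bounds the gain at each scale by the mesh times the square root of the entropy of \emph{one} channel, and so $K$ never enters.

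\begin{remark}[Related work on the tools]
Inequality \eqref{eq:bary} below is a semi-discrete form of the convexity of entropy along generalized geodesics \citep[Chapter~9]{AGS}, which strengthens the transport inequality of \citet{Tal}. \citet{DM} use related convexity arguments to study the stability of optimal transport. Chaining with mutual information appears in \citet{AAV}. Lemma~\ref{lem:minimax} uses the observation of \citet{HST} that softmax couplings have strongly log-concave conditional laws. The rotation in Lemma~\ref{lem:many} follows \citet{DEZ}, and Lemma~\ref{lem:lattice} is a standard smoothing property of lattice Gaussians \citep{MR}. For i.i.d.\ channels, the fact that a Gaussian sample clusters around an ellipsoid goes back to \citet{Goodman}.
\end{remark}

\section{Examples}\label{sec:examples}

Throughout this section $\Delta\le\Delta_0$, $(\psi_j)$ is orthonormal, and $b_M\sim\sqrt{2\log M}$ is the expected maximum of $M$ independent standard normal variables.

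\subsection{Equicorrelated curves}
The simulations of \citet{DKV} use $\Cov(G_k,G_l)=\{\rho+(1-\rho)\delta_{kl}\}\Gamma$ with $0\le\rho<1$. Let $(\lambda_j,\psi_j)$ be the eigenpairs of $\Gamma$. Then $h(v)=\sqrt{1-\rho}\,b_K\|\Gamma^{1/2}v\|$, so the detection boundary is that of the ellipsoid
\[
\cC=\sqrt{1-\rho}\;b_K\,\Gamma^{1/2}\BB .
\]
The procedure $R_h$ detects $\theta_k=a\psi_j$ once $a\ge b_K\sqrt{(1-\rho)\lambda_j}+O(\sigma)$. The max-$L^2$ test is blind on a ball of radius $W-O(\sigma)$, and $W\ge b_K\sqrt{(1-\rho)\lambda_1}$. As $K\to\infty$, it therefore needs at least $\{1-o(1)\}\lambda_1/\lambda_j$ times as many observations in direction $\psi_j$. Theorem~\ref{thm:small}(b) applies to this model, so $R_h$ is first-order optimal for exact null hypotheses as well.

\subsection{Crossed random effects}
Index the channels by $k=(k_1,\dots,k_d)\in\{1,\dots,M\}^d$, and let $G_k=\sum_{j\le d}\sqrt{\lambda_j}\,z_{j,k_j}\psi_j$ with independent standard normal $z_{j,l}$. Then $h(v)=b_M\sum_j\sqrt{\lambda_j}|\ip v{\psi_j}|$, and $\cC$ is the box with half-sides $b_M\sqrt{\lambda_j}$. Independent channels with the same marginal laws would give an ellipsoid. Thus the dependence between channels determines the shape of the best statistic, and not only its critical value.

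\newpage
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Additional notation used in the proofs}

We write $|\cdot|$ for the Euclidean norm, $\nu$ for the standard Gaussian measure on $\R^d$, $\KL$ for relative entropy and $I$ for mutual information. Two standard facts are used repeatedly.

The first is Gaussian concentration. Let $X$ be centered Gaussian in $H^K$ with $\E\|X_k\|^2\le\sigma^2$ for all $k$, and let $f$ be $1$-Lipschitz for the norm $\max_k\|x_k\|$. Then, for $s\in(0,1)$,
\begin{equation}\label{eq:conc}
\Pr\{f(X)-\E f(X)\ge\sigma u_s\}\le s,\qquad\text{and so}\qquad \Pr\{\|X_k\|>\sigma(1+u_s)\}\le s.
\end{equation}
The second is Kantorovich duality. For finitely many vectors $t_l\in\R^d$, a probability vector $(p_l)$ and an integrable $X$,
\begin{equation}\label{eq:dual}
\inf_a\Big[\E\max_l\{\ip{t_l}X-a_l\}+\sum_lp_la_l\Big]=\max\E\ip{t_{\hat l}}X,
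\end{equation}
where the maximum is over couplings of $X$ with an index $\hat l$ of law $(p_l)$. For $t\in(\R^d)^K$, uniform weights and $X\sim\varrho$, we denote this value by $w(\varrho,t)$.

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1: reduction of (a) to finitely many directions.}
In the notation of Section~\ref{sec:method}, put
\[
\tau(y):=\max_k\{r^{-1}\|y_k\|+\|y_k-\Pi_ky_k\|\}.
\]
Then $|\ip{v-[v]_k}{y_k}|\le\tau(y)$ for all $v\in\BB$. Replacing each $v$ by $[v]_k$ therefore changes each term of \eqref{eq:excess} by at most $\E\tau(G)$, and
\begin{equation}\label{eq:disc}
\cE(q)\le\cE_\cV(q)+2\E\tau(G).
\end{equation}
If $\Pi_k$ projects on the first $r$ eigenfunctions of $\Gamma_k$, then $\E\tau(G)\to0$ as $r\to\infty$ with $K$ fixed. It remains to prove that
\begin{equation}\label{eq:finite}
\inf_q\cE_\cV(q)\le C\sigma\qquad\text{for arbitrary nonempty finite sets }\cV_k\subset\BB.
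\end{equation}

\noindent\textbf{Step 2: the dual problem.}
Write the finitely many variables $\ip v{G_k}$, $v\in\cV_k$, as $\ip{t_k(v)}g$ with $g\sim\nu$. Then $|t_k(v)|\le\sigma$ and $|t_k(v)-t_k(v')|=\|\Gamma_k^{1/2}(v-v')\|$.

The maximum over $\bv$ in $\cE_\cV$ equals a maximum over laws $P$ on $\prod_k\cV_k$. The resulting objective is convex and continuous in $q$, and affine in $P$, which ranges over a compact simplex. The minimax theorem \citep{Sion} allows us to take the infimum over $q$ first. Applying \eqref{eq:dual} to the indices $(k,v)$, with weights $K^{-1}P(v_k=v)$, gives
\begin{equation}\label{eq:minimax}
\inf_q\cE_\cV(q)=\max_P\big\{\max\E\ip{t_{\hat k}(v_{\hat k})}g-\E_Pw(\bv)\big\}.
\end{equation}
The inner maximum is over \emph{admissible} laws of $(g,\hat k,\bv)$. These are the laws under which $g\sim\nu$, $\bv\sim P$, and $\hat k$ is uniform and independent of $\bv$.

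\medskip\noindent\textbf{Step 3: chaining.}
Fix $P$. The set $t_k(\cV_k)$ is isometric to a subset of the ellipsoid $\Gamma_k^{1/2}\BB$. By (B1), at most $C2^{i/\alpha}$ semi-axes of this ellipsoid exceed $\sigma2^{-i-2}$. A volume bound in these coordinates shows that, for $i\ge1$, the set $t_k(\cV_k)$ contains a $\sigma2^{-i}$-net of itself with at most $J_i$ points, where
\[
\log J_i\le Ci2^{i/\alpha}.
\]
Let $t^i_k$ be a point of this net nearest to $t_k(v_k)$, and put $t^0_k=0$. Thus $t^i=(t^i_1,\dots,t^i_K)$ is a function of $\bv$, and $|t^i_k-t^{i-1}_k|\le3\sigma2^{-i}$. Define
\[
M_i:=\max\E\ip{t^i_{\hat k}}g,\qquad E_i:=M_i-\E_Pw(\nu,t^i),
\]
where the maximum is over admissible laws. Then $E_0=0$. For large $i$ we have $t^i_k=t_k(v_k)$, so $E_i$ equals the expression in braces in \eqref{eq:minimax}.

The objective defining $M_i$ depends only on the joint law of $g$ and $\ell:=(\hat k,t^i_{\hat k})$. We may therefore choose a maximizing law under which $g$ and $\bv$ are conditionally independent given $\ell$. Let $\varrho_\bv$ be the conditional law of $g$ given $\bv$. By data processing and the independence of $\hat k$ and $\bv$,
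\begin{equation}\label{eq:info}
\E_P\KL(\varrho_\bv\,|\,\nu)=I(g;\bv)\le I(\ell;\bv)=I(t^i_{\hat k};\bv\mid\hat k)\le\log J_i.
\end{equation}
Moreover,
\begin{equation}\label{eq:glue}
M_i\le\E_Pw(\varrho_\bv,t^i),\qquad \E_Pw(\varrho_\bv,t^{i-1})\le M_{i-1}.
\end{equation}
The first inequality holds because $\hat k$ is uniform given $\bv$. For the second, draw $\bv\sim P$ and then draw $(g,\hat k)$ from an optimal coupling for $w(\varrho_\bv,t^{i-1})$. Since $\E_P\varrho_\bv=\nu$, the resulting law is admissible.

By \eqref{eq:glue}, Lemma~\ref{lem:stable}, \eqref{eq:info} and Jensen's inequality,
\begin{align*}
E_i-E_{i-1}&\le\E_P\big[\{w(\varrho_\bv,t^i)-w(\nu,t^i)\}-\{w(\varrho_\bv,t^{i-1})-w(\nu,t^{i-1})\}\big]\\
&\le3\sigma2^{-i}\sqrt{2\log J_i}.
\end{align*}
Since $\alpha>1/2$, these bounds sum to at most $C\sigma$. This proves \eqref{eq:finite} and part (a).

\medskip\noindent\textbf{Step 4: comparison with arbitrary sets.}
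We claim that, for any $q$, any $x_1,\dots,x_K\in H$ and any $R$ with nonempty blind sets,
\begin{equation}\label{eq:compare}
\frac1K\sum_k\dist(x_k,B_k(R))\le\gap(R)+\sigma+\cE(q)+\frac1K\sum_kT_k(x_k)-\E\max_kT_k(G_k).
\end{equation}
Put $b_k=\dist(x_k,B_k(R))$ and fix $\bv\in\BB^K$. Taking $a_k=\ip{v_k}{x_k}-b_k$ in \eqref{eq:w}, and using $\ip{v_k}{x_k}\le T_k(x_k)+q_k(v_k)$, we obtain
\begin{align*}
\E\min_k\{\ip{v_k}{x_k-G_k}-b_k\}&\le\frac1K\sum_k\{\ip{v_k}{x_k}-b_k\}-w(\bv)\\
&\le\frac1K\sum_k\{T_k(x_k)-b_k\}+\cE(q)-\E\max_kT_k(G_k).
\end{align*}
On the other hand, $\|x_k-G_k\|-b_k\ge-\dist(G_k,B_k(R))$, so
\[
\E\min_k\{\|x_k-G_k\|-b_k\}\ge-\gap(R).
\]
Lemma~\ref{lem:minimax} links these two bounds and gives \eqref{eq:compare}.

\medskip\noindent\textbf{Step 5: proof of (b).}
Each $T_k$ is $1$-Lipschitz. If $\|\theta_k\|\le\Delta$, then $T_k(Y_k)\le\Delta+T_k(G_k)$, which proves the level claim.

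Suppose $T_k(x)>\Delta+c+\sigma u_\beta$, and choose $v\in\BB$ such that $\ip vx-q_k(v)$ also exceeds this value. If $\theta_k=x$, then $k\notin R_q$ implies $\ip v{G_k}<-\sigma u_\beta$, which has probability at most $\beta$. Hence
\begin{equation}\label{eq:blind}
T_k(x)\le\Delta+c+\sigma u_\beta\le\Delta+\E\max_lT_l(G_l)+\sigma(u_\gamma+u_\beta)\qquad\text{for }x\in B_k(R_q),
\end{equation}
where the second inequality uses \eqref{eq:conc}. Insert arbitrary points $x_k\in B_k(R_q)$ in \eqref{eq:compare} and take suprema.

\medskip\noindent\textbf{Step 6: proof of (c).}
Let $G'$ be an independent copy of $G$. Let $\hat k=\hat k(G)$ maximize $\dist(G_k,B_k(R))$, and denote the maximum by $f(G)$. We bound the probability of $\hat k\in R(G+G')$ in two ways.

Condition first on $G$ and regard it as the signal. If $f(G)>0$, then $G_{\hat k}\notin B_{\hat k}(R)$, so $\hat k$ is rejected with conditional probability at least $1-\beta$. Next regard $G'$ as the signal. A rejection of $\hat k$ is then a false rejection unless $\|G'_{\hat k}\|>\Delta_0$. The latter event has probability at most $\eta$, because $\hat k$ is independent of $G'$. Therefore
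\[
(1-\beta)\Pr\{f(G)>0\}\le\Pr\{\hat k\in R(G+G')\}\le\gamma+\eta.
\]
It follows that $\Pr\{f(G)=0\}\ge9\eta$. Applying \eqref{eq:conc} to $-f$ gives $\gap(R)=\E f(G)\le\sigma u_\eta$.\hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:hull}}

The functional $\cE$ is convex and invariant under the group. Averaging the thresholds of Theorem~\ref{thm:main}(a) over the group gives thresholds $q_k=\bar q$ that do not depend on $k$ and satisfy $\cE(\bar q)\le C\sigma$. Normalize them so that the first term of \eqref{eq:excess} is zero.

For each fixed $v\in\BB$, the normalization gives $h(v)-\bar q(v)\le0$. The choice $\bv=(v,\dots,v)$ in the second term gives $\bar q(v)\le w(\bv)+C\sigma\le h(v)+C\sigma$. Thus $h\le\bar q\le h+C\sigma$ on $\BB$, and both terms of $\cE(h)$ are at most $C\sigma$.

The function $h$ is sublinear and continuous, so it is the support function of $\cC$, and $\sup_{v\in\BB}\{\ip vy-h(v)\}=\dist(y,\cC)$. The bound on the first term therefore reads
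\[
0\le\E\max_k\dist(G_k,\cC)\le C\sigma.
\]
Part (a) follows from \eqref{eq:blind}. Part (b) follows from \eqref{eq:compare} with $q_k=h$ and $x_k\in\cC$, together with Theorem~\ref{thm:main}(c).\hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:small}}

Write $B_k=B_k(R)$.

\medskip\noindent\textbf{Step 1: proof of (a).}
In this step put $\eta=(1-\gamma)/10$. Let $\mathcal T_k$ and $p=\exp(-C_\eta D)$ be as in Lemma~\ref{lem:ball}, and put $N=\lceil2p^{-1}\log(1/\eta)\rceil$. If $C_\gamma$ is large enough, then $N\beta\le\eta$.

Suppose the asserted bound fails, and write $e=\gap(R)$. For large $C_\gamma$, Lemma~\ref{lem:many} applies to $G$, and $e/2\ge\sigma+\sigma/\sqrt\eta$. With probability at least $1-\eta$ there is then a set $S=S(G)$ of exactly $N$ channels with $\dist(G_k,B_k)>e/2$. Let $G'$ be a copy of $G$ and let $\xi_k$ have the law of $G_k$, with $G,G',\xi_1,\dots,\xi_K$ independent. Apply $R$ to $Y=G+G'+\xi$ and condition on $G$. The following three statements hold.
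\begin{itemize}
\item Except with probability $6\eta$, at least $N/2$ channels in $S$ have $G'_k\in\mathcal T_k$. This is Markov's inequality.
\item Except with further probability $(1-p)^{N/2}\le\eta$, one of these channels has $\|G'_k+\xi_k\|\le\Delta$. This channel satisfies $\|\xi_k\|\le\Delta+\sigma/\sqrt\eta\le e/2$.
\item Except with probability $N\beta\le\eta$, every $k\in S$ with $\|\xi_k\|\le e/2$ is rejected. To see this, regard $G+\xi$ as the signal and note that $G_k+\xi_k\notin B_k$.
\end{itemize}
Hence, with probability at least $1-9\eta>\gamma$, some rejected channel has $\|G'_k+\xi_k\|\le\Delta$. This contradicts the level of $R$ when $G'+\xi$ is regarded as the signal and $G$ as the noise.

\medskip\noindent\textbf{Step 2: many rejections in the setting of (b).}
Now $\eta=(1-\gamma-\beta)/10$ again. Since $\gap(R)\le W$, we may assume $\vartheta<1$. Put $\delta=\vartheta^{2/5}$, and let $\eps_1,\dots,\eps_K$ be independent centered Gaussians with $\Cov(\eps_k)=\delta\kappa\Cov(U_k)$. By assumption, $\Cov(\eps)\preceq\delta\Cov(U)$. We can thus realize $G$ as a sum $F+\eps+V$ of independent centered Gaussians. By Jensen's inequality,
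\[
\E\max_k\|F_k\|\le W,\qquad \E\max_k\|\eps_k\|\le\sqrt\delta\,W=W\vartheta^{1/5}.
\]
It suffices to show that $e:=\E\max_k\dist(F_k,B_k)\le C_{\gamma,\beta}W\vartheta^{1/5}$.

On the support of $U_k$, choose linear coordinates in which $\eps_k$ is standard normal, and let $|\cdot|$ be the Euclidean norm in these coordinates. Put
\[
a=\{\log(7rK/\eta)\}^{-1/2},\qquad Q=\frac{4r}{\delta\kappa\eta},\qquad p=(a/2)^r\exp(-Q/4),\qquad N=\Big\lceil\frac{\log(1/\eta)}{\eta p}\Big\rceil.
\]
Then $\sigma^2W\log N\le C_{\gamma,\beta}W^3\vartheta/\delta=C_{\gamma,\beta}W^3\vartheta^{3/5}$. If the bound on $e$ fails for a large constant, Lemma~\ref{lem:many} applies to $F$. With probability at least $1-\eta$ it provides a set $S(F)$ of exactly $N$ channels with $\dist(F_k,B_k)>e/2$. It also shows that $e$ is a large multiple of $\sigma$, so $\Pr(\|\eps_k\|>e/2)\le\eta$.

Let $(F',\eps')$ be an independent copy of $(F,\eps)$, and put
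\[
\zeta=F'+\eps'+\eps,\qquad Y=F+V+\zeta.
\]
Call $k$ \emph{good} if $k\in R(Y)$ and $|F'_k+\zeta_k|^2\le Q$. Regard $F+\eps$ as the signal and $F'+\eps'+V$ as the noise. Given $F$, each $k\in S(F)$ is rejected with probability at least $1-\beta-\eta$. Also, $F'_k+\zeta_k$ is independent of $F$, and $\E|F'_k+\zeta_k|^2\le4r/(\delta\kappa)$. So each $k\in S(F)$ is good with conditional probability at least $1-\beta-2\eta$. The number of good channels in $S(F)$ is at most $N$, and therefore
\begin{equation}\label{eq:good}
\Pr(\text{at least $\eta N$ channels are good})\ge1-\beta-4\eta.
\end{equation}

\noindent\textbf{Step 3: creating exact zeros.}
Replace $F'+\eps'$ by a vector $\Lambda$ whose coordinates are independent given $F'$. Each coordinate has the lattice law of Lemma~\ref{lem:lattice}, with spacing $a$ and centered at the corresponding coordinate of $F'$. The pair $(F',\Lambda)$ is independent of $(F,\eps,V)$, and now $\zeta=\Lambda+\eps$.

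By Lemma~\ref{lem:lattice}, the law of $(F,F',V,\zeta)$ changes by at most $7rK\exp(-\pi^2/a^2)\le\eta$ in total variation. The event in \eqref{eq:good} depends only on these variables and on the randomization of $R$. Its new probability is thus at least $1-\beta-5\eta$.

Given the same variables, the $\Lambda_k$ are independent. By the second assertion of Lemma~\ref{lem:lattice}, each good channel has $\Lambda_k=0$ with conditional probability at least $p$. Since $(1-p)^{\eta N}\le\eta$, a channel with $\Lambda_k=0$ is rejected with probability at least $1-\beta-6\eta>\gamma$. But $Y=\Lambda+G$ with $\Lambda$ independent of $G$, which contradicts the level of $R$. This proves (b).

\medskip\noindent\textbf{Step 4: proof of (c).}
Let $g_1,g_2,\dots$ be independent standard normal and put $g=(g_1,\dots,g_d)$. Let $O$ be an orthogonal $d\times d$ matrix whose first row is $d^{-1/2}(1,\dots,1)$, and let $(\psi_j)$ be an orthonormal basis of $L^2[0,1]$. Index the channels by $k\in\{-1,1\}^d$, write $k\circ g$ for the coordinatewise product, and put
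\[
G_k=\sum_{j\le d}j^{-\alpha}\{O(k\circ g)\}_j\psi_j+\sum_{j>d}j^{-\alpha}g_j\psi_j.
\]
Sign changes act transitively on the channels and preserve the law of $G$. Moreover $\sqrt{2d/\pi}=h(\psi_1)\le W\le\sqrt d+\sigma$.

Define seminorms by $N_1(y)^2=\sum_{j\le d}j^{2\alpha}\ip y{\psi_j}^2$ and $N_2(y)^2=\sum_{j>d}\ip y{\psi_j}^2$. Reject channel $k$ if
\[
N_1(Y_k)>d^\alpha\Delta+\sqrt d+u_{\gamma/2}\qquad\text{or}\qquad N_2(Y_k)>\Delta+\sigma(1+u_{\gamma/2}).
\]
Neither $N_1(G_k)=|g|$ nor $N_2(G_k)$ depends on $k$. Hence this procedure has level $\gamma$ at tolerance $\Delta$.

Fix $\epsilon>0$ and suppose $\|\theta_k\|\ge2\epsilon\sqrt d$. Then $N_1(\theta_k)$ or $N_2(\theta_k)$ is at least $\epsilon\sqrt d$. In the first case, $\Var N_1(Y_k)\le1$ gives $\E N_1(Y_k)\ge\{(1+\epsilon^2)d-1\}^{1/2}$. In the second case, $\E N_2(Y_k)\ge\epsilon\sqrt d$. Since $d^\alpha\Delta=o(\sqrt d)$, one of the statistics has a mean that exceeds its threshold by a positive multiple of $\sqrt d$. By Gaussian concentration, the type II error is at most $\exp(-d/C_\epsilon)$, which is less than $\beta$ for large $d$. As $\epsilon$ was arbitrary, all blind sets lie in a centered ball of radius $o(W)$.\hfill$\Box$

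\subsubsection{Proof of Theorem~\ref{thm:boot}}

All $o(\cdot)$ terms are uniform over the models in the theorem, and $\|X\|_p=(\E\|X\|^p)^{1/p}$. For independent centered $X_i$ in a separable Hilbert space and $p\ge2$, Proposition~3.1 of \citet{GLZ} gives
\begin{equation}\label{eq:GLZ}
\Big\|\sum_iX_i\Big\|_p\le C\Big\{\E\Big\|\sum_iX_i\Big\|+\Big(p\sup_{\|v\|\le1}\sum_i\E\ip v{X_i}^2\Big)^{1/2}+p\,\big\|\max_i\|X_i\|\big\|_p\Big\}.
\end{equation}
We use $p=L$. Since $(nK^2)^{1/L}\le C$, maxima over observations and pairs of channels increase $\|\cdot\|_L$ by at most a constant factor.

\medskip\noindent\textbf{Step 1: the pilot sample.}
Let $\omega$ be the largest of the Hilbert--Schmidt errors of the $K^2$ covariance blocks of $\hat G$ and of the errors in the $K$ marginal traces. By \eqref{eq:GLZ} and (B2),
\[
\|\omega\|_L\le C\sigma^2\big(\sqrt{L/m}+L^3/m\big)=o(\sigma^2L^{-3}).
\]
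Fix a pilot sample with $\omega\le\sigma^2L^{-3}$. This event has probability $1-o(1)$, and on it $\hat\sigma=\sigma\{1+o(1)\}$.

By the variational characterization of eigenvalues, the compression of $\Gamma_k$ to the kernel of $\Pi_k$ has operator norm at most $\lambda_{k,r+1}+2\omega=o(\sigma^2/L)$. Its trace is at most $\sum_{j>r}\lambda_{kj}+2r\omega=o(\sigma^2)$. Put $S=\hat Y-\theta$. Inequality \eqref{eq:GLZ} gives
\[
\E\max_k\|S_k-\Pi_kS_k\|=o(\sigma),\qquad \E\max_k\|S_k\|\le C\sigma\sqrt L.
\]
Gaussian concentration gives the same bounds for $G$. Hence $\E\tau(S)+\E\tau(G)=o(\sigma)$.

\medskip\noindent\textbf{Step 2: Gaussian comparison.}
There are $N=\sum_k|\cV_k|$ linear statistics, and $1+\log N\le L^2$ for large $n$. Let $G^\circ=\{n/(n-2m)\}^{1/2}G$, which has the covariance of $S$. Under $G$, $G^\circ$ and $\hat G$, the covariances of the $N$ statistics differ by at most $C\sigma^2L^{-3}$.

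By \citet{Chat}, two Gaussian vectors in $\R^N$ with equal means, whose covariances differ entrywise by at most $s$, have expected maxima within $2\sqrt{s\log N}$. All expected maxima that occur in $\cE_\cV$ and in \eqref{eq:w} therefore agree up to $o(\sigma)$ under the three laws, uniformly in the thresholds. Together with \eqref{eq:disc} and \eqref{eq:finite}, this yields
\begin{equation}\label{eq:hatq}
\cE(\hat q)\le C\sigma,\qquad \E\max_k\hat T_k(G_k)=o(\sigma),\qquad \E M(G^\circ)=o(\sigma),
\end{equation}
where $M(y)=\max_k\max_{v\in\cV_k}\{\ip v{y_k}-\hat q_k(v)\}$.

\medskip\noindent\textbf{Step 3: the level.}
We use the usual smooth maximum \citep{CCK}. Put $s=\sigma/4$, $b=L^2/s$ and
\[
M_b(y)=b^{-1}\log\sum_k\sum_{v\in\cV_k}\exp\big[b\{\ip v{y_k}-\hat q_k(v)\}\big],
\]
so that $M\le M_b\le M+s$. Let $\chi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. As a function of the $N$ statistics, $\chi\{(M_b-x-s)/s\}$ has third partial derivatives whose absolute values sum to at most $CL^4/\sigma^3$.

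Replace the summands of $S$ one at a time by Gaussians with the same covariance. By (B2), $\E\max_k\|Z_{1k}-\mu_k\|^3\le C\sigma^3L^3$, and the same bound holds for $G$. Taylor's formula gives, for every $x$,
\[
\Pr\{M(S)>x+2s\}\le\Pr\{M(G^\circ)>x\}+CL^7/\sqrt n.
\]
Take $x=\sigma(1/4+u_\gamma)$. By \eqref{eq:conc} and \eqref{eq:hatq}, the right-hand side is at most $\gamma+o(1)$. Since $\max_k\hat T_k(S_k)\le M(S)+\tau(S)$, we obtain
\[
\Pr\Big\{\max_k\hat T_k(S_k)>\hat\sigma(1+u_\gamma)\Big\}\le\gamma+o(1).
\]
The level claim follows because each $\hat T_k$ is $1$-Lipschitz.

\medskip\noindent\textbf{Step 4: the regret.}
For large $n$, $\Var\ip v{S_k}\le4\sigma^2$ for all $v\in\BB$. Repeat the argument for \eqref{eq:blind} with Chebyshev's inequality. It shows that every $x\in B_k(\hat R)$ satisfies
\[
\hat T_k(x)\le\Delta+\hat\sigma(1+u_\gamma)+2\sigma/\sqrt\beta.
\]
Now apply \eqref{eq:compare} with $q=\hat q$, and use \eqref{eq:hatq}.\hfill$\Box$

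\subsection{Technical results}

\subsubsection{Stability of transport values and a minimax inequality}\label{sec:tools}

\begin{lemma}\label{lem:stable}
If $\KL(\varrho\,|\,\nu)<\infty$, then for all $t,t'\in(\R^d)^K$,
\[
\big|\{w(\varrho,t)-w(\nu,t)\}-\{w(\varrho,t')-w(\nu,t')\}\big|\le\Big\{2\KL(\varrho\,|\,\nu)\,\frac1K\sum_k|t_k-t'_k|^2\Big\}^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:minimax}
For all $x_1,\dots,x_K\in H$ and $b_1,\dots,b_K\in\R$,
\[
\E\min_k\{\|x_k-G_k\|-b_k\}\le\sigma+\sup_{\bv\in\BB^K}\E\min_k\{\ip{v_k}{x_k-G_k}-b_k\}.
\]
\end{lemma}

\subsubsection{Proofs for Section~\ref{sec:tools}}

\noindent\textbf{Proof of Lemma~\ref{lem:stable}.}
Suppose first that $t_1,\dots,t_K$ are distinct. For $a\in\R^K$, the cells
\[
A_k(a)=\{x:\ \ip{t_k}x-a_k\ge\ip{t_l}x-a_l\text{ for all }l\}
\]
partition $\R^d$ up to Lebesgue null sets. With uniform weights, the objective in \eqref{eq:dual} is differentiable in $a$ and coercive modulo constants. At a minimizer, every cell has mass $1/K$, and the index of the cell containing $X$ gives an optimal coupling.

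Let $a$ and $a'$ be minimizers for $\nu$ and $\varrho$. Let $m_k$ be the mean of $\nu$ conditioned on $A_k(a)$. Let $\varrho_k$ be $\varrho$ conditioned on $A_k(a')$, and let $m'_k$ be its mean. We show that
\begin{equation}\label{eq:bary}
\frac1K\sum_k|m'_k-m_k|^2\le2\KL(\varrho\,|\,\nu).
\end{equation}

Fix $s\in(0,1)$ and put $A_k^s=A_k((1-s)a+sa')$ and $u=m'_k-m_k$. The constraints defining the cells are linear in $(x,a)$, so
\[
(1-s)A_k(a)+sA_k(a')\subset A_k^s.
\]
The density $\varphi$ of $\nu$ satisfies $\varphi((1-s)x+sy)=\varphi(x)^{1-s}\varphi(y)^s\exp\{s(1-s)|x-y|^2/2\}$. Also, $\ip u{y-x}-|x-y|^2/2\le|u|^2/2$. The Pr\'ekopa--Leindler inequality therefore gives
\[
e^{s(1-s)|u|^2/2}\,\nu(A_k^s)\ge\Big(\int_{A_k(a)}e^{-s\ip ux}\,d\nu(x)\Big)^{1-s}\Big(\int_{A_k(a')}e^{(1-s)\ip uy}\,d\nu(y)\Big)^s.
\]
By Jensen's inequality, the logarithm of the first integral is at least $-\log K-s\ip u{m_k}$. By Jensen's inequality under $\varrho_k$, that of the second is at least $(1-s)\ip u{m'_k}-\KL(\varrho_k\,|\,\nu)$. Hence
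\[
\log\{K\nu(A_k^s)\}\ge\tfrac12s(1-s)|m'_k-m_k|^2-s\{\KL(\varrho_k\,|\,\nu)-\log K\}.
\]
Average over $k$. The left-hand side has a nonpositive average, because $\sum_k\nu(A_k^s)=1$. The average of $\KL(\varrho_k\,|\,\nu)-\log K$ is $\KL(\varrho\,|\,\nu)$. Dividing by $s$ and letting $s\downarrow0$ proves \eqref{eq:bary}.

By the right-hand side of \eqref{eq:dual}, $w(\nu,\cdot)$ and $w(\varrho,\cdot)$ are convex and Lipschitz. They have subgradients $(m_k/K)_k$ and $(m'_k/K)_k$ at $t$. By \eqref{eq:bary}, the gradient of their difference has Euclidean norm at most $\{2\KL(\varrho\,|\,\nu)/K\}^{1/2}$ for almost every $t$. This is therefore a Lipschitz constant for the difference.\hfill$\Box$

\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:minimax}.}
Project all $x_k$ and $G_k$ on finite-dimensional subspaces increasing to $H$. The left-hand side converges, and the right-hand side for each projection is at most the original one. We may thus assume $\dim H<\infty$ and write $G$ as a linear function of $g\sim\nu$.

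For $s>0$, let $\bv$ maximize over $\BB^K$ the smooth function
\[
\Psi(\bv)=-s\,\E\log\sum_k\exp(-X_k/s),\qquad X_k=\ip{v_k}{x_k-G_k}-b_k.
\]
Put $p_k=e^{-X_k/s}/\sum_le^{-X_l/s}$, $\pi_k=\E p_k$ and $m_k=\E[p_kG_k]/\pi_k$. The gradient of $\Psi$ in $v_k$ is $\pi_k(x_k-m_k)$. The first-order condition on $\BB$ thus gives
\[
\ip{v_k}{x_k-m_k}=\|x_k-m_k\|.
\]
As a function of $g$, the weight $p_k$ is log-concave. By the inequality of \citet{BL}, the probability measure $\pi_k^{-1}p_k\,d\nu$ has covariance at most the identity. Hence $\E[p_k\|G_k-m_k\|]\le\pi_k(\Tr\Gamma_k)^{1/2}\le\pi_k\sigma$. It follows that
\begin{align*}
\E\min_k\{\|x_k-G_k\|-b_k\}&\le\E\sum_kp_k\{\|x_k-G_k\|-b_k\}\le\sigma+\sum_k\pi_k\{\|x_k-m_k\|-b_k\}\\
&=\sigma+\E\sum_kp_kX_k\le\sigma+\E\min_kX_k+s\log K.
\end{align*}
Bound $\E\min_kX_k$ by its supremum over $\bv$ and let $s\downarrow0$.\hfill$\Box$

\subsubsection{Results used for small tolerances}\label{sec:smalltools}

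\begin{lemma}\label{lem:many}
Let $X$ be centered Gaussian in $H^K$ with $\max_k\E\|X_k\|^2\le\sigma^2$ and $\E\max_k\|X_k\|\le W$. Let $B_k\subset H$ contain $0$, and put $e=\E\max_k\dist(X_k,B_k)$. Let $N\ge3$ and $\eta\in(0,1)$. There is a constant $C_\eta$ such that, if $e^3\ge c_0\sigma^2W\log N$ for some $c_0\ge C_\eta$, then $e^2\ge c_0\sigma^2$ and
\[
\Pr\big(\text{at least $N$ indices satisfy }\dist(X_k,B_k)>e/2\big)\ge1-\eta.
\]
\end{lemma}

\begin{lemma}\label{lem:ball}
Suppose (B1) holds. Let $0<\Delta\le\sigma$, $D=(\sigma/\Delta)^{2/(2\alpha-1)}$ and $\eta\in(0,1/2)$. For each $k$ there is a Borel set $\mathcal T_k\subset(\sigma/\sqrt\eta)\BB$ such that $\Pr(G_k\in\mathcal T_k)\ge1-3\eta$ and
\[
\Pr(\|x+G_k\|\le\Delta)\ge\exp(-C_\eta D)\qquad\text{for all }x\in\mathcal T_k.
\]
\end{lemma}

\begin{lemma}\label{lem:lattice}
Let $a\in(0,1]$ and $b\in\R$. Let $\Lambda$ take values in $a\mathbb Z$ with $\Pr(\Lambda=x)\propto\exp\{-(x-b)^2/2\}$, and let $z$ be an independent standard normal variable. The law of $\Lambda+z$ is within $7\exp(-\pi^2/a^2)$ of $N(b,2)$ in total variation, and
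\[
\Pr(\Lambda=0\mid\Lambda+z=y)\ge(a/2)\exp\{-(b+y)^2/4\}.
\]
\end{lemma}

\subsubsection{Proofs for Section~\ref{sec:smalltools}}

\noindent\textbf{Proof of Lemma~\ref{lem:many}.}
Since $0\in B_k$, we have $e\le W$, and the first claim follows. Put $s=\{e/(4W)\}^{1/2}$, $\bar s=\sqrt{1-s^2}$ and $a=1+u_{\eta/4}$. Let $X'$ be an independent copy of $X$. Then
\[
\tilde X=\bar sX+sX',\qquad \tilde X'=-sX+\bar sX'
\]
are also independent copies of $X$. Let $\hat k$ maximize $\dist(\tilde X_k,B_k)$, and put $S=\{k:\dist(X_k,B_k)>e/2\}$. Note that $\hat k$ is independent of $\tilde X'$, and $S$ is independent of $X'$. By \eqref{eq:conc} and a union bound, each of the following four statements holds with probability at least $1-\eta/4$:
\begin{gather*}
\dist(\tilde X_{\hat k},B_{\hat k})\ge e-a\sigma;\qquad\|\tilde X_{\hat k}\|\le W+a\sigma;\qquad\|\tilde X'_{\hat k}\|\le a\sigma;\\
|S|\ge N\quad\text{or}\quad\|X'_k\|\le\sigma\big(a+\sqrt{2\log N}\big)\text{ for all }k\in S.
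\end{gather*}
Suppose all four hold. Since $X=\bar s\tilde X-s\tilde X'$ and $1-\bar s\le s^2$,
\[
\dist(X_{\hat k},B_{\hat k})\ge e-s^2W-3a\sigma=3e/4-3a\sigma>e/2
\]
if $C_\eta$ is large. Thus $\hat k\in S$. Since $X'=s\tilde X+\bar s\tilde X'$ and $\|\tilde X_{\hat k}\|\ge\dist(\tilde X_{\hat k},B_{\hat k})$,
\[
\|X'_{\hat k}\|\ge se-2a\sigma\ge\tfrac12\sigma\sqrt{C_\eta\log N}-2a\sigma>\sigma\big(a+\sqrt{2\log N}\big).
\]
The fourth statement now forces $|S|\ge N$.\hfill$\Box$

\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:ball}.}
Write $G_k=\sum_j\sqrt{\lambda_{kj}}\,z_j\psi_j$ with independent standard normal $z_j$, omitting zero eigenvalues. Let $J$ be the smallest positive integer with
\[
A^2\sigma^2J^{1-2\alpha}\max\{1,(2\alpha-1)^{-1}\}\le\eta\Delta^2/16.
\]
Then $J\le C_\eta D$ and $\sum_{j>J}\lambda_{kj}\le\eta\Delta^2/16$. Let $\mathcal T_k$ consist of all $x=\sum_j\sqrt{\lambda_{kj}}\,x_j\psi_j$ with
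\[
\sum_{j\le J}x_j^2\le J/\eta,\qquad\sum_{j>J}\lambda_{kj}x_j^2\le\Delta^2/16,\qquad\|x\|\le\sigma/\sqrt\eta.
\]
Markov's inequality gives $\Pr(G_k\in\mathcal T_k)\ge1-3\eta$.

Fix $x\in\mathcal T_k$. By (B1), we have $\|x+G_k\|\le\Delta$ whenever $|x_j+z_j|\le(j/J)^\alpha$ for all $j\le J$ and $\sum_{j>J}\lambda_{kj}z_j^2\le\Delta^2/16$. These events are independent, and the last has probability at least $1/2$. For $s\le1$ we have $\Pr(|x_j+z_j|\le s)\ge(s/3)\exp(-x_j^2/2)$. The required probability is thus at least
\[
\tfrac12\,e^{-J/(2\eta)}\,3^{-J}\,(J!/J^J)^\alpha\ge\exp(-C_\eta D).\tag*{$\Box$}
\]

\noindent\textbf{Proof of Lemma~\ref{lem:lattice}.}
Let $\varphi_v$ be the $N(0,v)$ density and put $s_v(y)=a\sum_{x\in a\mathbb Z}\varphi_v(x-y)$. For $v\ge1/2$, Poisson summation gives
\[
|s_v(y)-1|\le2\sum_{j\ge1}\exp(-2\pi^2vj^2/a^2)\le3\exp(-\pi^2/a^2).
\]
We also have the identity
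\[
\varphi_1(x-b)\varphi_1(y-x)=\varphi_2(y-b)\,\varphi_{1/2}\{x-(b+y)/2\}.
\]
Hence the density of $\Lambda+z$ is $\varphi_2(y-b)\,s_{1/2}\{(b+y)/2\}/s_1(b)$. The ratio of the two sums differs from one by at most $7\exp(-\pi^2/a^2)$, which proves the first claim. The conditional probability in the second claim equals
\[
\frac{a\pi^{-1/2}\exp\{-(b+y)^2/4\}}{s_{1/2}\{(b+y)/2\}}\ge\frac a2\exp\{-(b+y)^2/4\}.\tag*{$\Box$}
\]

\end{document}
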